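# Deterministic implementation in single-parameter auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic dominant-strategy incentive-compatible (DSIC) auction can optimize any one linear objective. Reconciling several objectives may require a lottery. We show that enough buyers make the lottery unnecessary. We consider single-parameter environments with finitely many feasible allocations, and independent priors with finite means and positive densities on intervals. No regularity is assumed.

Suppose that buyers may be left unserved and that every edge of the allocation polytope changes the allocations of at most $s$ buyers. If there are $n\ge(d-1)(s-1)+2$ buyers, then any $d$ linear objectives of any randomized Bayesian incentive-compatible (BIC) auction are reproduced exactly by a deterministic DSIC auction. In multi-unit, matroid and position auctions, any $n-1$ objectives can therefore be matched. As a bound over all such environments, the threshold is tight when $s=2$ or $d=2$.

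For revenue and welfare we obtain a complete characterization: the two classes attain the same pairs under all such priors if and only if no edge changes every buyer's allocation. In particular, three buyers suffice for a single item and two do not. For independent finite priors with atoms of mass at most $\alpha$, determinism costs at most a fraction $2\alpha^{n-s}$ of both revenue and welfare.

## 1 Introduction

Mechanism design asks which outcomes survive the restrictions placed on a designer. Two restrictions are especially common in practice. The auction should be truthful regardless of beliefs, and its result should depend on the bids alone, so that it can be audited. With independent atomless single-parameter values, either restriction is free by itself [Manelli and Vincent, 2010; Gershkov et al., 2013; Chen et al., 2019]. Together they can shrink the set of attainable outcomes [Liu et al., 2025; Yang and Yang, 2025].

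This paper studies when the two restrictions are jointly free for a designer who evaluates an auction by finitely many expected quantities. We allow any finite feasibility constraint. The relevant parameter is the *width* of the environment, the largest number of buyers whose allocations change along one edge of the allocation polytope.

### 1.1 Implementation with Respect to Finitely Many Objectives

A linear objective is a weighted average of the interim allocations. Examples are revenue, welfare, the expected quantity sold, and the surplus or market share of a designated group of buyers. For one objective, ironing yields a deterministic DSIC optimum [Myerson, 1981]. With several objectives, one mixes such optima.

A natural way to remove the mixing is to let a bid play the role of the coin. This is truthful if the buyer who submits the bid is unaffected by the coin, but a mixture may affect everyone. We show that, with enough buyers, the mixture can be chosen so that the buyers fall into two groups whose lotteries can be resolved separately. Each group then supplies the coin for the other.

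### 1.2 Implementation with Respect to Revenue and Welfare

Liu et al. [2025] prove two equivalence results for a single item. Deterministic DSIC auctions attain the randomized Pareto frontier when the priors are regular. They attain the whole (revenue, welfare) region when the priors are identical, values are convex in the quantile, and virtual values are concave in the quantile. Liu et al. ask how far these assumptions can be weakened.

We show that regularity, symmetry and both curvature conditions can be dropped once there are three buyers. We also identify exactly the environments in which equivalence holds for all continuous priors.

### 1.3 Our Results

Throughout, priors are independent and the set of feasible allocations is finite. A prior is *continuous* if it has a finite mean and a positive density on an interval. *Free disposal* means that any buyer can be left unserved without changing the others' allocations.

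- **Finitely many objectives.** Suppose that priors are continuous, the width is at most $s$, and $n\ge(d-1)(s-1)+2$. Then every randomized BIC auction is weakly dominated in any $d$ given objectives by a deterministic DSIC auction. Under free disposal it is matched exactly (Theorem 1).
- **Number of buyers needed.** For every $d\ge2$ and every even $s$, this conclusion can fail with $sd/2$ buyers (Theorem 2). The threshold is thus optimal over environments of width two, and optimal within a factor of two for every even width.
- **Revenue and welfare.** The randomized Pareto frontier is deterministically implementable under all continuous priors if and only if the width is less than $n$. Under free disposal, the same condition characterizes implementability of the whole region (Theorem 3).
- **Discrete priors.** For finite priors with atoms of mass at most $\alpha$, a deterministic DSIC auction obtains a fraction $1-2\alpha^{n-s}$ of both the revenue and the welfare of any BIC, interim individually rational auction (Theorem 4).

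### 1.4 Related Work

Liu et al. [2025] is the closest work. Besides the results above, it separates deterministic BIC from deterministic DSIC auctions in a discrete two-buyer example. It also characterizes deterministic implementability of strictly increasing interim allocations for two buyers, and of constant ones for three.

Likhodedov and Sandholm [2003] optimize linear combinations of revenue and welfare in multi-unit auctions. Diakonikolas et al. [2012] show that this can miss deterministic Pareto points under discrete priors. Giannakopoulos and Hahn [2024] study deterministic optimality for a single objective in discrete environments. Babaioff et al. [2026] study the frontier between the seller's and the buyers' utilities, which is a further instance of two linear objectives.

Chen et al. [2019] purify Bayesian mechanisms, but their purification need not preserve dominant strategies. Yang and Yang [2025] show that deterministic DSIC mechanisms with two agents and two alternatives are determined by their interim allocations. The negative direction of Theorem 3 rests on a related rigidity.

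Our proofs use several known ideas. The geometric view of reduced forms follows Goeree and Kushnir [2023], and Lemma 1 is a finite form of ironing and of BIC–DSIC equivalence. Bounding the dimension of a face by the number of constraints is classical [Dubins, 1962]. Aggarwal et al. [2005] use other buyers' bids in place of random bits in prior-free auctions. Letting one group decide for another is standard in impartial selection [Alon et al., 2011; Holzman and Moulin, 2013] and in the jury mechanisms of Niemeyer and Preusser. Theorem 2 uses the notion of impartial ranking for which Alcalde-Unzu et al. [2022] prove impossibility results. We prove the fact of this kind that we need.

## 2 Preliminaries

There are $n$ buyers. An *environment* is a finite set $Y\subset\mathbb R^n_{\ge0}$ of at least two feasible allocation vectors. Buyer $i$ has value $v_i\ge0$ and obtains utility $v_iy_i-p_i$ from allocation $y$ and payment $p_i$. The *allocation polytope* is $P=\operatorname{conv}Y$. The environment has *free disposal* if $Y$ is closed under setting coordinates to zero.

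Except in Section 4.2, the priors $F_i$ are continuous. We work with the quantiles $q_i=F_i(v_i)$, which are independent and uniform on $(0,1)$, and write $v_i(q_i)=F_i^{-1}(q_i)$.

A *rule* is a Lebesgue measurable map $x:(0,1)^n\to P$. It is *deterministic* if its values lie in $Y$. Its interim allocations are $\hat x_i(q_i)=\mathbb E_{q_{-i}}x_i(q_i,q_{-i})$, and $\hat x=(\hat x_i)_i$ is its *reduced form*.

By Myerson [1981], a rule admits BIC payments if and only if every $\hat x_i$ is nondecreasing. It admits DSIC payments if and only if it is *monotone*, meaning that every $x_i(\cdot,q_{-i})$ is nondecreasing. We use the payment identity, normalized so that the lowest type has zero utility. Other normalizations differ by constant transfers, which a DSIC auction can copy. With this normalization, DSIC auctions are ex post individually rational (IR) and unserved buyers pay nothing. We identify an auction with its rule.

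**Objectives.** A list of $d$ *linear objectives* is given by integrable functions $g_i:(0,1)\to\mathbb R^d$. The outcome of a rule is
$$U(x)=\sum_{i=1}^n\int_0^1 g_i(q)\,\hat x_i(q)\,dq\in\mathbb R^d .$$
The pair $(\mathrm{REV},\mathrm{WEL})$ corresponds to $g_i=(\hat\phi_i,v_i)$, where $\hat\phi_i(q)=v_i(q)-(1-q)v_i'(q)$. These functions are integrable because the means are finite. Inequalities between vectors are coordinatewise. A *Pareto point* is an outcome of a randomized BIC auction that no other such outcome dominates.

**Definition 1 (Width).** An edge $[y,y']$ of $P$ *moves* buyer $i$ if $y_i\ne y_i'$. The *width* of the environment is the largest number of buyers moved by one edge.

The following criterion bounds the width.

**Width criterion.** Consider finitely many nonzero linear forms, each involving at most $s$ coordinates. Suppose that $\langle c,\cdot\rangle$ has a unique maximizer on $Y$ whenever none of the forms vanishes at $c$. Then the width is at most $s$.

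Indeed, the vectors that expose an edge with direction $e$ form a relatively open subset of $e^\perp$. This subset is covered by the kernels of the forms, so one of the kernels equals $e^\perp$.

If $P$ is a polymatroid, the greedy algorithm gives a unique maximizer whenever the $c_i$ are distinct and nonzero [Edmonds, 1970]. Hence single-item, multi-unit, matroid and position auctions have width at most two. They have free disposal, since we allow units and slots to remain unsold. Any environment that serves at most $k$ buyers at a time has width at most $2k$. An example is a combinatorial auction of $k$ items to single-minded buyers with known bundles.

We use the following form of Lyapunov's theorem [Dvoretzky et al., 1951].

**Lyapunov's theorem.** Let $h^1,\dots,h^m:(0,1)\to\mathbb R^d$ be integrable and let $\theta$ be a probability vector. There is a Borel partition $E_1,\dots,E_m$ of $(0,1)$ such that $\int_{E_r}h^r=\theta_r\int_0^1h^r$ for every $r$.

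## 3 Implementation with Respect to Finitely Many Objectives

### 3.1 Equivalence of Deterministic DSIC and Randomized BIC Auctions with Enough Buyers

**Theorem 1.** *Suppose that the priors are independent and continuous, the environment has width at most $s$, and*
$$n\ge(d-1)(s-1)+2. \tag{1}$$
*Fix $d$ linear objectives and a randomized BIC auction $x$.*

1. *There is a deterministic DSIC auction $x'$ with $U(x')\ge U(x)$.*
2. *Under free disposal, there is a deterministic DSIC auction $x'$ with $U(x')=U(x)$.*

Taking $s=2$ gives the following.

**Corollary 1.** *In single-item, multi-unit, matroid and position auctions with $n\ge2$ buyers and independent continuous priors, deterministic DSIC and randomized BIC auctions attain the same values of any $n-1$ linear objectives.*

For example, maximizing revenue subject to at most $n-2$ ex ante linear constraints never requires a lottery in these environments.

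The proof of Theorem 1 uses two notions.

**Definition 2 (Nonbossy rules).** A deterministic rule is *monotone nonbossy* if, for all $i$, $q_{-i}$ and $a<b$, either $x(a,q_{-i})=x(b,q_{-i})$ or $x_i(a,q_{-i})<x_i(b,q_{-i})$.

**Definition 3 (Split families).** Let $I,J$ be a partition of the buyers into two nonempty sets. Monotone nonbossy rules $x^1,\dots,x^m$ are *split along $(I,J)$* if
$$\big(x^r_I(q),\,x^{r'}_J(q)\big)\in Y\qquad\text{for all }q,\ r,\ r'.$$

The proof has three steps. We find a split family in a discretized model, pass to the limit, and then let each group choose the other group's rule.

A *finite model* has finite ordered type sets $T_i$ and a product distribution with full support. Rules, reduced forms, linear objectives and Definitions 2 and 3 carry over unchanged. Let $\mathcal A(T)$ be the polytope of all reduced forms. Let $\mathcal B(T)\subseteq\mathcal A(T)$ be the polytope of the nondecreasing ones.

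**Lemma 1.** *Every vertex of $\mathcal B(T)$ is the reduced form of a monotone nonbossy rule whose values are vertices of $P$.*

The next lemma is the main step. Pushing an outcome to the boundary of the attainable region leaves at most $d-1$ independent directions in which to randomize. Each can be taken to involve at most $s$ buyers, so under (1) they cannot connect all the buyers.

**Lemma 2.** *Consider a finite model of width at most $s$ with $d$ objectives. Let $z\in U(\mathcal B(T))$ and $u\in\mathbb R^d\setminus\{0\}$. There are monotone nonbossy rules $x^1,\dots,x^d$, a probability vector $\theta$ and a number $\lambda\ge0$ with*
$$\sum_r\theta_rU(x^r)=z+\lambda u$$
*and the following properties.*

1. *All but at most $s(d-1)$ buyers have the same ex post allocation function under all $d$ rules.*
2. *If (1) holds, the rules are split along some partition.*

Deterministic DSIC rules do not form a compact set in $L^1$, since one buyer's allocation may oscillate with another's bid. Nonbossiness excludes such oscillation. This allows us to pass to the limit and obtain an exact result.

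**Lemma 3.** *Every map $(0,1)^n\to Y$ satisfying the condition in Definition 2 is measurable. These maps form a compact set in the topology of pointwise convergence, and $U$ is continuous on this set.*

**Lemma 4.** *If rules $x^1,\dots,x^m$ on $(0,1)^n$ are split, then every convex combination of their outcomes is the outcome of a deterministic DSIC auction.*

Appendix A proves the lemmas and derives Theorem 1.

### 3.2 Nonequivalence of Deterministic DSIC and Randomized BIC Auctions with Few Buyers

**Theorem 2.** *For all $d\ge2$ and $m\ge1$, there is an environment with $md$ buyers, free disposal and width at most $2m$ that has the following property. Under any independent continuous priors, there are $d$ linear objectives and a randomized BIC auction $x^*$ such that no deterministic DSIC auction $x$ satisfies $U(x)\ge U(x^*)$.*

For $m=1$, the environment is a position auction in which an advertiser's click rate depends slightly on who is placed above her. Thus the requirement $n\ge d+1$ cannot be relaxed over environments of width two.

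*Proof.* Divide the buyers into teams $1,\dots,d$ of size $m$. Put $b_0=3$, $b_{d-1}=1$, and $b_j=2$ for $0<j<d-1$. Let $\eta=1/(4^{d+1}d)$. Given an order of the teams, let $A$ be the set of teams ahead of team $a$. Each member of team $a$ receives
$$y_a(A)=b_{|A|}-\eta\sum_{a'\in A}2^{a+a'} .$$
Let $Y$ consist of these vectors and all vectors obtained from them by setting coordinates to zero.

The subtracted term lies in $[0,1/(2d))$. Hence $y_a(A)$ is positive and determines $A$: rounding up recovers $b_{|A|}$, and the remainder encodes $A$ in binary.

Swapping two adjacent teams $a,a'$ behind a set $A$ transfers the amount $b_{|A|}-b_{|A|+1}+\eta2^{a+a'}>0$ per member to the team that moves forward. All orders therefore have the same total allocation, say $L$.

*Width.* Take the forms $c_i$ and $\sum_{i\in S}c_i-\sum_{i\in S'}c_i$, where $S$ and $S'$ are nonempty subsets of different teams. Suppose that none vanishes. A maximizer of $\langle c,\cdot\rangle$ serves exactly the buyers with $c_i>0$. By the swap calculation, it sorts the teams by decreasing weight $\sum_{i\in a}\max(c_i,0)$. The positive weights are distinct, and the teams of weight zero are unserved. The maximizer is therefore unique, and the width is at most $2m$.

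*Objectives.* Let $x^*$ use a uniformly random order, and define
$$U_a(x)=\sum_{i\in a}\int_0^1 2(1-q)\,\hat x_i(q)\,dq .$$
For nondecreasing $\hat x_i$, the integral is at most $\int_0^1\hat x_i$, with equality only if $\hat x_i$ is constant. Thus $\sum_aU_a(x)\le L=\sum_aU_a(x^*)$ for every BIC auction $x$.

Suppose that a deterministic DSIC auction $x$ satisfies $U(x)\ge U(x^*)$. Then $U(x)=U(x^*)$, every $\hat x_i$ is constant, and almost surely no coordinate is set to zero. So $x(q)$ almost surely determines an order of the teams. The expected allocation of each buyer equals that under $x^*$, which is at most $2$.

*No team is both first with positive probability and last with positive probability.* Draw independent profiles $q$ and $q'$. By monotonicity,
$$\mathbb E\,|x_i(q_i,q_{-i})-x_i(q_i',q_{-i})|=\mathbb E\,|\hat x_i(q_i)-\hat x_i(q_i')|=0 .$$
Consider the finitely many profiles that take each coordinate from $q$ or from $q'$. Almost surely, each of them determines an order, and switching a buyer's coordinate never changes her allocation. Switching the members of one team, one by one, therefore preserves the set of teams ahead of it.

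Now pass from $q$ to $q'$ one team at a time, always switching the lowest-ranked team that has not yet been switched. By induction, the unswitched teams always occupy the top positions. Indeed, the set ahead of the switching team consists exactly of the other unswitched teams, both before and after the switch. The first team switched is last at $q$, and the final team switched is first at $q'$. These teams differ because $d\ge2$. Since $q$ and $q'$ are independent, the claim follows.

Some team is first with probability at least $1/d$. It is almost never last, so each of its members has expected allocation at least $2+1/d-1/(2d)>2$. This is a contradiction. ∎

The auction $x^*$ has constant interim allocations. Taking $m=1$ and $d=n$ therefore gives the following.

**Corollary 2.** *For every $n\ge2$ and all independent continuous priors, some environment of width two has a constant interim allocation profile that is implementable by a randomized auction but by no deterministic DSIC auction.*

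## 4 Implementation with Respect to Revenue and Welfare

### 4.1 A Necessary and Sufficient Condition for Equivalence under Continuous Priors

For revenue and welfare, Theorem 1 is tight in every environment.

**Theorem 3.** *For any environment with $n$ buyers, the following are equivalent.*

1. *No edge of $P$ moves all $n$ buyers.*
2. *Under all independent continuous priors, every (revenue, welfare) Pareto point is implemented by a deterministic DSIC auction.*

*Under free disposal, they are also equivalent to the following.*

3. *Under all independent continuous priors, every (revenue, welfare) pair of a randomized BIC auction is implemented by a deterministic DSIC auction.*

Sufficiency is Theorem 1 with $d=2$ and $s=n-1$. For necessity, we construct priors under which the maximizers of $\mathrm{REV}+\mathrm{WEL}$ face a tie along an edge that moves everyone. A lottery can resolve the tie in any proportion. A deterministic DSIC maximizer has only finitely many options, because every buyer is affected by the choice. Appendix B.1 gives the full proof and shows that the priors can be identical in the two-buyer single-item case.

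**Corollary 3.** *For a single item and at least three buyers with independent continuous priors, deterministic DSIC and randomized BIC auctions attain the same (revenue, welfare) pairs. For two buyers, they can differ on the Pareto frontier even when the priors are identical.*

### 4.2 Approximate Equivalence in the Discrete Case

Exact equivalence can fail when priors have atoms. For bounded width and atoms bounded away from one, however, the loss decreases exponentially with the number of buyers. Incentive constraints are now imposed on the finite supports.

**Theorem 4.** *Suppose that the environment has width $s$ and that the priors are independent and finitely supported, with every atom of mass at most $\alpha$. For every randomized BIC, interim IR auction, there is a deterministic DSIC, ex post IR auction that obtains at least a fraction $1-2\alpha^{n-s}$ of both its revenue and its welfare.*

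By Lemma 2, it is enough to mix two rules that differ for at most $s$ buyers. The joint report of the remaining buyers serves as the coin. The full proof is in Appendix B.2.

For a single item the loss is at most $2\alpha^{n-2}$. This also bounds separations between the deterministic BIC and deterministic DSIC frontiers, such as the one that Liu et al. [2025] exhibit for two buyers.

## 5 Discussion

The number of objectives that a deterministic DSIC auction can reproduce grows at least linearly with the number of buyers, at a rate governed by the width. For revenue and welfare, the width decides exactly whether equivalence holds for all continuous priors.

Two questions remain. First, for even $s\ge4$ and $d\ge3$, the worst-case threshold on $n$ lies between $sd/2+1$ and $(d-1)(s-1)+2$, and we do not determine it. Particular environments may also allow more objectives than the general bound guarantees. Second, our auctions are asymmetric, and a buyer may change the others' allocations without changing her own. It would be useful to know which trade-offs remain attainable when resistance to collusion is also required.

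## References

G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan. Derandomization of auctions. *STOC*, 2005.

J. Alcalde-Unzu, D. Berga, and R. Gjorgjiev. Impartial social rankings: Some impossibilities. SSRN Working Paper 4068178, 2022.

N. Alon, F. Fischer, A. D. Procaccia, and M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. *TARK*, 2011.

M. Babaioff, S. Chen, Z. Chen, and Y. Feng. Pareto-efficient multi-buyer mechanisms: Characterization, fairness and welfare. arXiv:2602.11967, 2026.

Y.-C. Chen, W. He, J. Li, and Y. Sun. Equivalence of stochastic and deterministic mechanisms. *Econometrica*, 87(4), 2019.

I. Diakonikolas, C. Papadimitriou, G. Pierrakos, and Y. Singer. Efficiency-revenue trade-offs in auctions. *ICALP*, 2012.

L. E. Dubins. On extreme points of convex sets. *Journal of Mathematical Analysis and Applications*, 5, 1962.

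A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 1951.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

E. Elkind. Designing and learning optimal finite support auctions. *SODA*, 2007.

A. Gershkov, J. K. Goeree, A. Kushnir, B. Moldovanu, and X. Shi. On the equivalence of Bayesian and dominant strategy implementation. *Econometrica*, 81(1), 2013.

Y. Giannakopoulos and J. Hahn. Discrete single-parameter optimal auction design. *SAGT*, 2024.

J. K. Goeree and A. Kushnir. A geometric approach to mechanism design. *Journal of Political Economy Microeconomics*, 1, 2023.

R. Holzman and H. Moulin. Impartial nominations for a prize. *Econometrica*, 81(1), 2013.

A. Likhodedov and T. Sandholm. Mechanism for optimally trading off revenue and efficiency in multi-unit auctions. *AMEC*, 2003.

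Y. Liu, Z. Ren, P. Tang, Z. Wang, Y. Zeng, and J. Zhang. Deterministic implementation in single-item auctions. arXiv:2512.17386, 2025.

A. M. Manelli and D. R. Vincent. Bayesian and dominant-strategy implementation in the independent private-values model. *Econometrica*, 78(6), 2010.

R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

A. Niemeyer and J. Preusser. Simple allocation with correlated types. Working paper.

F. Yang and K. H. Yang. Multidimensional monotonicity and economic applications. arXiv:2502.18876, 2025.

## A OMITTED PROOFS FROM SECTION 3

The first two proofs use the following operation.

**Pooling.** Given $X\in\mathcal B(T)$, merge the types of each buyer $i$ on which $X_i$ takes the same value. The merged types form intervals, so this gives a finite model $T'$. Averaging a rule for $X$ over the merged cells gives a rule on $T'$ with reduced form $X$. Conversely, every rule on $T'$ can be viewed as a rule on $T$, and monotone nonbossiness is preserved. Hence
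$$X\in\mathcal B(T')\subseteq\mathcal B(T).$$
Each $X_i$ is strictly increasing on $T_i'$. Therefore every point of $\mathcal A(T')$ sufficiently close to $X$ belongs to $\mathcal B(T')$.

Every linear functional of the reduced form can be written as
$$\sum_i\mathbb E\,[c_i(t_i)\hat x_i(t_i)]=\mathbb E\,\langle c(t),x(t)\rangle,\qquad c(t)=(c_1(t_1),\dots,c_n(t_n)). \tag{2}$$
A rule maximizes (2) over all rules if and only if $x(t)$ maximizes $\langle c(t),\cdot\rangle$ over $P$ at every profile $t$.

### A.1 Proof of Lemma 1

Let $X$ be a vertex of $\mathcal B(T)$, and pool at $X$. Then $X$ is a vertex of $\mathcal B(T')$. Since $\mathcal B(T')$ and $\mathcal A(T')$ agree near $X$, it is also a vertex of $\mathcal A(T')$.

The functionals (2) that are uniquely maximized over $\mathcal A(T')$ at $X$ form a nonempty open set. Choose one for which each $c_i$ is injective and each $\langle c(t),\cdot\rangle$ has a unique maximizer $x(t)$ on $P$. The rule $x$ takes vertex values and has reduced form $X$.

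If $x(a,t_{-i})\ne x(b,t_{-i})$, adding the two strict optimality inequalities gives
$$\big(c_i(b)-c_i(a)\big)\big(x_i(b,t_{-i})-x_i(a,t_{-i})\big)>0. \tag{3}$$
If $a<b$ and $c_i(a)>c_i(b)$, then (3) implies $X_i(a)\ge X_i(b)$, contrary to pooling. So $c_i$ is increasing, and (3) shows that $x$ is monotone nonbossy. ∎

### A.2 Proof of Lemma 2

*A face of small dimension.* Consider the nonempty polytope
$$\mathcal C=\{X\in\mathcal B(T):U(X)=z+\lambda u\text{ for some }\lambda\in\mathbb R\}.$$
Let $X$ be a vertex of $\mathcal C$ at which $\lambda$ is largest. Then $\lambda\ge0$. Pool at $X$, and let $\mathcal G$ be the face of $\mathcal A(T')$ that contains $X$ in its relative interior.

We claim that $\dim\mathcal G\le d-1$. Otherwise some nonzero vector $D$ parallel to $\mathcal G$ satisfies $U(D)\in\mathbb Ru$, because $\mathbb R^d/\mathbb Ru$ has dimension $d-1$. For small $\varepsilon>0$, both points $X\pm\varepsilon D$ then lie in $\mathcal C$. This contradicts the choice of $X$.

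The set $\mathcal G\cap\mathcal B(T')$ is a face of $\mathcal B(T')$ of dimension at most $d-1$. By Carathéodory's theorem, $X$ is a convex combination of $d$ of its vertices, with repetition allowed. Let $\theta$ be the weights, and let $x^1,\dots,x^d$ be the rules on $T'$ given by Lemma 1.

Choose a functional (2) whose set of maximizers over $\mathcal A(T')$ is $\mathcal G$. Let $G_t$ be the face of $P$ that maximizes $\langle c(t),\cdot\rangle$. A rule on $T'$ has its reduced form in $\mathcal G$ exactly when $x(t)\in G_t$ for all $t$. In particular, each $x^r(t)$ is a vertex of $G_t$.

Let $e$ be the difference between the endpoints of an edge of $G_t$. Moving a rule along this edge, at the single profile $t$, changes its reduced form by the vector $D(t,e)$ with entries
$$D(t,e)_i(a)=\Pr[t_{-i}]\;e_i\;\mathbf 1[a=t_i].$$
This vector is parallel to $\mathcal G$. Its $i$th block is nonzero exactly when the edge moves buyer $i$. Edges of $G_t$ are edges of $P$, so at most $s$ blocks are nonzero.

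*Property 1.* The vectors $D(t,e)$ span a space of dimension at most $d-1$. Choose a basis among them. At most $s(d-1)$ buyers have a nonzero block in some basis vector. Any other buyer is moved by no edge of any $G_t$. Her allocation is therefore constant on each $G_t$, and so is the same under all the rules $x^r$.

*Property 2.* Link two buyers if some edge of some $G_t$ moves both. Suppose that the resulting graph is connected. Start with $S=\{1\}$. While $S$ omits a buyer, choose an edge of some $G_t$ that moves both a buyer in $S$ and a buyer outside $S$, and add to $S$ all buyers that it moves.

Each step adds at most $s-1$ buyers. The vector $D(t,e)$ chosen at each step has a nonzero block at which all earlier chosen vectors vanish. The chosen vectors are therefore linearly independent, and there are at most $d-1$ steps. This gives $n\le1+(d-1)(s-1)$, contradicting (1).

Let $I$ be a connected component of the graph and let $J$ be its complement. Every edge of every $G_t$ moves buyers in only one of these sets. Fix $G=G_t$, and let $G_I$ and $G_J$ be its coordinate projections. We show that $G=G_I\times G_J$.

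Take vertices $w_I$ of $G_I$ and $w_J$ of $G_J$, and linear functionals $\ell_I$ and $\ell_J$ uniquely maximized at them. Let $y$ be a vertex of $G$ that maximizes $\ell_I+\ell_J$. Along each edge from $y$, one of the two functionals is constant, so neither increases. A vertex with no improving edge is optimal. Thus $y$ maximizes both functionals, and $y=(w_I,w_J)$. Every vertex of $G_I\times G_J$ therefore lies in $G$, which proves the equality.

The vertices of a product are the pairs of vertices. Hence $(x_I^r(t),x_J^{r'}(t))$ is a vertex of $G_t$. It is then a vertex of $P$, and so belongs to $Y$. ∎

### A.3 Proof of Lemma 3

Each condition in Definition 2 involves only two profiles. The maps satisfying all of them form a closed subset of $Y^{(0,1)^n}$, which is compact by Tychonoff's theorem.

Let $x$ be such a map. Along an axis-parallel line, $x$ never returns to an earlier value. It therefore changes fewer than $|Y|$ times, and its level sets on the line are intervals. By induction on the dimension, if $x$ takes the same value at all corners of a box, then it is constant on the box.

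Consider the grid $\{1/N,\dots,(N-1)/N\}^n$. The map $x$ changes along at most $n|Y|N^{n-1}$ grid edges, and each edge belongs to at most $2^{n-1}$ cells. The cells on which $x$ is not constant, together with the boundary layer outside the grid, thus have measure at most $C/N$. Here $C$ depends only on $n$ and $|Y|$. Letting $N$ grow shows that every level set of $x$ is Jordan measurable.

The monotone nonbossy maps that agree with $x$ on the grid form a neighborhood of $x$. Each of them agrees with $x$ outside the same set of measure at most $C/N$. Since $Y$ is bounded and the $g_i$ are integrable, their outcomes are uniformly close to $U(x)$ when $N$ is large. ∎

### A.4 Proof of Lemma 4

Let the rules be split along $(I,J)$, and let $\theta$ be a probability vector. Fix $i\in I$ and $j\in J$. Apply Lyapunov's theorem to the functions
$$h^r(q_j)=\mathbb E\Big[\sum_{k\in I}g_k(q_k)\,x_k^r(q)\;\Big|\;q_j\Big]$$
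to obtain a partition $E_1,\dots,E_m$ of buyer $j$'s quantiles. In the same way, use the contributions of the buyers in $J$, conditional on $q_i$, to obtain a partition $E_1',\dots,E_m'$ of buyer $i$'s quantiles. Define
$$x'(q)=\big(x_I^r(q),\,x_J^{r'}(q)\big)\qquad\text{when }q_j\in E_r\text{ and }q_i\in E'_{r'}.$$

This rule takes values in $Y$ by Definition 3. A buyer in $I$ cannot affect $r$, and a buyer in $J$ cannot affect $r'$. Given the other reports, each buyer thus faces one fixed monotone rule, so $x'$ is DSIC.

The contribution of $I$ to $U(x')$ is $\sum_r\int_{E_r}h^r=\sum_r\theta_r\int_0^1h^r$, and the analogous identity holds for $J$. Adding the two gives $U(x')=\sum_r\theta_rU(x^r)$. ∎

### A.5 Proof of Theorem 1

Let $z=U(x)$ and fix $u\ne0$. Divide each quantile interval into $N$ equal parts, and average $x$ over the resulting cells. This gives a rule in a finite model whose interim allocations are nondecreasing. They are bounded and converge almost everywhere to those of $x$. The outcomes $z_N$ of these rules therefore converge to $z$.

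By Lemma 2, there are split rules $x^{1,N},\dots,x^{d,N}$, weights $\theta^N$ and numbers $\lambda_N\ge0$ such that
$$\sum_r\theta^N_r\,U(x^{r,N})=z_N+\lambda_Nu .$$
View these rules as step functions on $(0,1)^n$. Outcomes are bounded, so the $\lambda_N$ are bounded. Pass to a subsequence along which the partition $(I,J)$ is fixed, $\theta^N\to\theta$ and $\lambda_N\to\lambda\ge0$.

By Lemma 3, the tuples of rules have a cluster point $(x^1,\dots,x^d)$ consisting of monotone nonbossy rules. Being split along $(I,J)$ is a closed condition under pointwise convergence, so the cluster point is split. Continuity of $U$ gives
$$\sum_r\theta_rU(x^r)=z+\lambda u .$$

For part 1, take $u=(1,\dots,1)$ and apply Lemma 4.

For part 2, if $z=0$, use the rule that serves nobody. Otherwise take $u=z$. Under free disposal, the family remains split when the zero rule is added to it. Give weight $\theta_r/(1+\lambda)$ to $x^r$ and weight $\lambda/(1+\lambda)$ to the zero rule. This mixture has outcome $z$, and Lemma 4 implements it. ∎

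## B OMITTED PROOFS FROM SECTION 4

### B.1 Proof of Theorem 3 and Corollary 3

If statement 1 holds, the width is at most $n-1$. Theorem 1 with $d=2$ then gives statement 2 and, under free disposal, statement 3. Statement 3 implies statement 2. It remains to show that statement 2 fails when some edge $[y',y]$ moves every buyer.

Let $e=y-y'$, so that $e_i\ne0$ for all $i$. The vectors that expose this edge form a nonempty relatively open subset of $e^\perp$. Choose $c$ in this subset so that $\langle c,e'\rangle\ne0$ for every difference $e'$ of two points of $Y$ that is not a multiple of $e$.

*The priors.* For a large constant $K$, define
$$\bar\psi_i(q)=c_i+K\max(q-\tfrac12,0),\qquad \psi_i(q)=\bar\psi_i(q)+\sin(8\pi q)\,\mathbf 1[q\le\tfrac12],$$
$$v_i(q)=\frac1{(1-q)^2}\int_q^1(1-t)\,\psi_i(t)\,dt .$$
Then $v_i=c_i/2+Ka+b$, where $b$ is a $C^1$ function on $[0,1]$ that does not depend on $K$, and
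$$a(q)=\frac1{48(1-q)^2}\ \text{ for }q\le\tfrac12,\qquad a(q)=\frac{4q-1}{12}\ \text{ for }q\ge\tfrac12 .$$
The function $a$ is $C^1$, with $a\ge1/48$ and $a'\ge1/24$. For large $K$, each $v_i$ is therefore positive and bounded and has a positive continuous derivative. So it is the quantile function of a continuous prior. Differentiating $(1-q)^2v_i(q)$ gives $\hat\phi_i+v_i=2v_i-(1-q)v_i'=\psi_i$.

*An upper bound.* Call $(0,\tfrac14]$ and $(\tfrac14,\tfrac12]$ the two *quarters*. On each quarter, $\sin(8\pi q)$ is first positive and then negative, and it is antisymmetric about the midpoint. Its integral against a nondecreasing function is thus at most zero. Equality holds exactly when the function is constant on the interior of the quarter. Every BIC auction therefore satisfies
$$\mathrm{REV}+\mathrm{WEL}=\mathbb E\langle\psi(q),x(q)\rangle\le\mathbb E\langle\bar\psi(q),x(q)\rangle\le\mathbb E\max_{w\in P}\langle\bar\psi(q),w\rangle . \tag{4}$$

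On $B=(0,\tfrac12]^n$, the set of maximizers in the last expression is the edge $[y',y]$. Outside $B$, the maximizer is almost surely unique. To see this, consider a difference $e'$ of two distinct vertices. If $e_k'\ne0$ for some $k$ with $q_k>\tfrac12$, then a tie has probability zero. Otherwise $e'$ has a zero coordinate, so it is not a multiple of $e$, and $\langle\bar\psi(q),e'\rangle=\langle c,e'\rangle\ne0$.

*There are infinitely many optimal pairs.* The quarters divide $B$ into $2^n$ subcubes. Let $B_1$ be the subcube in which $q_i$ lies in the upper quarter when $e_i>0$ and in the lower quarter when $e_i<0$. Obtain $B_2$ from $B_1$ by changing buyer 1's quarter.

For $S\in\{\emptyset,\ B_1,\ B_1\cup B_2\}$, consider the rule that selects $y$ on $S$ and $y'$ on $B\setminus S$. Outside $B$, it selects a maximizing vertex by a fixed tie-breaking order. These three rules are monotone. Within $B$ this follows from the choice of $S$. When $\bar\psi_i$ strictly increases, it follows by adding the two optimality inequalities. In the remaining case the allocation does not change.

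Their interim allocations are constant on each quarter, so all three rules attain equality in (4). Their successive welfare differences are
$$\int_{B_1}\langle v(q),e\rangle\,dq\qquad\text{and}\qquad\int_{B_2}\langle v(q),e\rangle\,dq .$$
These numbers differ, since $e_1\ne0$ and $v_1$ is strictly increasing. At least two of the rules thus have different welfare. Mixing them gives a nondegenerate segment of pairs that maximize $\mathrm{REV}+\mathrm{WEL}$. All these pairs are Pareto points.

*Only finitely many are deterministic.* Let a deterministic DSIC rule $x$ attain equality in (4). It is determined almost everywhere outside $B$. Almost everywhere on $B$, it has the form $x(q)=y'+\xi(q)e$.

Each $\hat x_i$ is constant on the interior of each quarter. By ex post monotonicity, $x_i(\cdot,q_{-i})$ is then almost everywhere constant on each quarter, for almost every $q_{-i}$. Since every $e_i$ is nonzero, on each subcube $\xi$ is almost everywhere independent of each coordinate. By Fubini's theorem, it is almost everywhere constant on each subcube. As $Y$ is finite, such rules give only finitely many pairs. Some Pareto point is therefore not implemented, which proves Theorem 3.

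A single-item environment with $n\ge2$ has width two, which gives the positive part of Corollary 3. For $n=2$, apply the construction to the edge between $(1,0)$ and $(0,1)$ with $c=(1,1)$. The two priors then coincide. ∎

### B.2 Proof of Theorem 4

For a buyer with support $v^1<\dots<v^h$, define the discrete virtual values
$$\phi(v^k)=v^k-(v^{k+1}-v^k)\frac{\Pr[v>v^k]}{\Pr[v=v^k]}\quad(k<h),\qquad\phi(v^h)=v^h .$$
Let $U$ be the pair consisting of expected virtual surplus and expected welfare. We use two standard facts [Elkind, 2007]. A BIC, interim IR auction has nondecreasing interim allocations, and its revenue is at most its expected virtual surplus. A monotone rule is DSIC and ex post IR under the nonnegative payments
$$p_i(v^k,v_{-i})=\sum_{l\le k}v^l\big(x_i(v^l,v_{-i})-x_i(v^{l-1},v_{-i})\big),\qquad x_i(v^0,\cdot)=0,$$
and each buyer's expected payment then equals her expected virtual surplus. In particular, under a monotone rule every buyer contributes a nonnegative vector to $U$.

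Put $\beta=\alpha^{n-s}$. We may assume $\beta<1/2$. Let $z$ be the value of $U$ for the given auction. Let $U^*$ be the vector of the two separate maxima of $U$ over $\mathcal B(T)$. By Lemma 1, these maxima are attained by monotone rules, with outcomes $z^R,z^W\ge0$. The mixture
$$z'=(1-2\beta)z+\beta z^R+\beta z^W$$
belongs to $U(\mathcal B(T))$ and satisfies $z'\ge(1-2\beta)z+\beta U^*$.

Apply Lemma 2 to $z'$ with $d=2$ and $u=(1,1)$. We obtain monotone deterministic rules $x^1,x^2$ and a weight $\theta\in[0,1]$ with
$$(1-\theta)U(x^1)+\theta U(x^2)\ge z'.$$
The two rules agree for all buyers outside a set $I$ of size at most $s$.

For each profile $w$ of the buyers outside $I$, let $\Delta(w)$ be the change in $U$ caused by using $x^2$ instead of $x^1$ when $v_{-I}=w$. Conditional on $w$, the contribution of $I$ under either rule lies between $0$ and $U^*$. This holds because freezing the reports outside $I$ at $w$ gives a monotone rule, in which all contributions are nonnegative. Since $\Pr[w]\le\beta$, we have $|\Delta(w)|\le\beta U^*$ coordinatewise.

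Consider the nonempty polytope of weights $\xi(w)\in[0,1]$ satisfying the two equations
$$\sum_w\xi(w)\Delta(w)=\theta\sum_w\Delta(w).$$
A vertex of this polytope has at most two fractional coordinates. Rounding them to the nearest integer changes the left side by at most $\beta U^*$.

Use $x^2$ when the rounded weight of $v_{-I}$ is one, and $x^1$ otherwise. Buyers in $I$ cannot affect this choice, and buyers outside $I$ are not affected by it. The resulting deterministic rule is therefore monotone. Its outcome is at least $z'-\beta U^*\ge(1-2\beta)z$, and the payments above complete the proof. ∎
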